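\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bff}{\mathbf{f}}

\begin{document}

\begin{center}
{\large\bf What Stochastic Fixed Point Optimization Algorithms Minimize\\ When the Constraints Are Inconsistent}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Iiduka's stochastic gradient and proximal point algorithms are designed to minimize an expected convex function over the common fixed points of finitely many nonexpansive mappings. Their behavior is determined here when there is no common fixed point. Provided that the iterates are uniformly bounded, both algorithms still solve a convex problem. The mappings and the sampling determine a centered stationary process $(e_n)$ and a nonempty closed convex set $Z$, and $x_n-e_n$ approaches the minimizers over $Z$ of the objective averaged along this process. In Hilbert space, for every stationary ergodic sampling, the convergence is weak and in probability, and it is in mean square if one component function is strongly convex. In Euclidean space it is almost sure for independent, cyclic, reshuffled, and Markovian sampling. No constraint qualification or square summability of the step sizes is needed. Inconsistent strictly convex constraints make the algorithms disregard the objective entirely. For three inconsistent linear constraints in the plane, the exact order of the constraint error is a power of the step size, and the exponent takes every value in $(0,1)$ as the sampling probabilities vary.

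\section{Introduction}\label{sec:1}

Methods that examine one sampled constraint per iteration are used when the constraints are too numerous or too complicated to be handled together. For the same reason, it is often unknown whether the constraints can all be satisfied.

Random projection methods \cite{CN,Nedic,WB} minimize a convex function over a nonempty intersection of convex sets. Iiduka \cite{Iiduka} replaced the projections by firmly nonexpansive mappings $T^{(i)}$ on a Hilbert space and added a Halpern anchor. His two algorithms have the form
\begin{equation}\label{alg}
y_n:=T^{(w_n)}\bigl(J^{(w_n)}_{\lambda_n}(x_n)\bigr),\qquad x_{n+1}:=\alpha_nx_0+(1-\alpha_n)y_n,
\end{equation}
where $w_n$ is the sampled index and
\[
J^{(i)}_\lambda:=\Id-\lambda\nabla f^{(i)}\quad\text{(Algorithm 1)},\qquad
J^{(i)}_\lambda:=\mathrm{Prox}_{\lambda f^{(i)}}\quad\text{(Algorithm 2)}.
\]
They are intended to minimize $f:=\E[f^{(w_0)}]$ over $X:=\bigcap_i\Fix(T^{(i)})$. More recent analyses of anchoring concern unconstrained stochastic gradient descent \cite{CF} and mini-batch fixed point approximation \cite{Iiduka26}. Stationary ergodic sampling has been treated for consistent feasibility problems \cite{MM}.

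Inconsistent constraints have mostly been studied without an objective. Cyclic projections approach a cycle when one exists, and any two cycles are translates of each other \cite{BBL}. For three or more sets, the cycles have no general variational characterization \cite{BCC}. The work closest to the present paper is that of Hermer, Luke, and Sturm \cite{HLS20,HLS}. They proved that independent random iterations of averaged mappings on a Euclidean space converge in law whenever an invariant measure exists \cite[Theorem 2.9]{HLS}. The fact that the ergodic invariant measures are then translates of each other is also due to them. Almost sure convergence to a least squares point is available if the iteration is changed so that the projections are applied with vanishing relaxation \cite[Proposition 5.2]{Mad}.

This paper asks what \eqref{alg}, left unchanged, minimizes when $X=\emptyset$. The question is suggested by the test problems in \cite[Section 5]{Iiduka}. There, each $T^{(i)}$ is built to reconcile a group of possibly disjoint balls, so each $\Fix(T^{(i)})$ is nonempty. Nothing in the construction makes different groups agree. If they disagree, the iterates keep making steps of order one, while the objective enters only at order $\lambda_n\to0$. It is not evident that any optimization survives, and the results above do not decide this.

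The first contribution is to identify the problem that survives (Theorem \ref{thm:1}). It is
\[
\text{minimize }F(z):=\E\bigl[f^{(w_0)}(z+e_0)\bigr]\text{ subject to }z\in Z,
\]
where the centered stationary process $(e_n)$ and the closed convex set $Z$ depend only on the mappings and the sampling. Uniform boundedness of the iterates implies that this problem has a solution. It reduces to the intended problem when $X\neq\emptyset$. For independent sampling, its solutions give the invariant measures with the smallest mean value of $f$.

The second contribution is to prove that $x_n-e_n$ converges to the solution set of this problem. The convergence is weak and in probability in Hilbert space under any stationary ergodic sampling (Theorem \ref{thm:2}), and it is almost sure in Euclidean space under Markovian sampling (Theorem \ref{thm:3}). These appear to be the first such results for an objective combined with inconsistent constraints sampled without vanishing relaxation. Last-iterate bounds that require no mixing are given in Proposition \ref{prop:rate}. Proposition \ref{prop:slow} shows that no uniform polynomial rate holds for the distance to $Z$, even for linear constraints.

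The method is to rewrite \eqref{alg} as a deterministic iteration in a space of random variables. This combines the backward iteration of random mappings (see \cite{DF}) with the product space description of cycles \cite{ABRW,BBL}. Other borrowed arguments are credited where they occur.

Section \ref{sec:2} formulates the problem. Sections \ref{sec:3} and \ref{sec:4} treat ergodic and Markovian sampling, respectively. Section \ref{sec:5} describes $Z$ and $F$ for concrete constraints, and Section \ref{sec:6} summarizes the results and their limits.

\section{Preliminaries}\label{sec:2}

\subsection{Notation and definitions}

Throughout, $H$ is a separable real Hilbert space and $\mathcal I:=\{1,\dots,I\}$. The projection onto a closed convex set $C$ and the distance to it are written $P_C$ and $\dist(\cdot,C)$. The initial point $x_0$ and the step sizes are deterministic. The letter $M$ denotes a deterministic constant that is independent of $n$ and may change from line to line.

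Let $\theta$ be an invertible ergodic measure-preserving transformation of a probability space $(\Omega,\mathcal F,\PP)$. The samples are $w_n:=w_0\circ\theta^n$ $(n\in\mathbb Z)$, where $w_0$ takes values in $\mathcal I$ and $\pi_i:=\PP(w_0=i)>0$ for all $i$. Every stationary ergodic sequence has such a representation. Separate sampling of mappings and functions is included by letting $i$ stand for a pair of indices. Put $f:=\sum_i\pi_if^{(i)}$, and let $\mathcal H:=L^2(\Omega;H)$, with inner product $\langle\cdot,\cdot\rangle_2$ and norm $\|\cdot\|_2$.

\subsection{Main problem and propositions}

The following hypotheses are in force in the whole paper. Write $D^{(i)}:=\Id-T^{(i)}$.
\begin{enumerate}
\item[(A1)] The mappings $T^{(i)}\colon H\to H$ are averaged; i.e., for some $\kappa>0$,
\[
\|T^{(i)}(x)-T^{(i)}(y)\|^2+\kappa\|D^{(i)}(x)-D^{(i)}(y)\|^2\le\|x-y\|^2\quad(x,y\in H,\ i\in\mathcal I).
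\]
\item[(A2)] Each $f^{(i)}\colon H\to\mathbb R$ is convex and Lipschitz continuous on bounded sets. When Algorithm 1 is used, $f^{(i)}$ also has a Lipschitz continuous gradient.
\end{enumerate}
Firmly nonexpansive mappings satisfy (A1) with $\kappa=1$, and compositions of two of them satisfy it with $\kappa=1/2$.

An element $\xi\in\mathcal H$ is called a \emph{stationary orbit} if $\xi\circ\theta=T^{(w_0)}(\xi)$ almost surely. The stationary sequence $\xi_n:=\xi\circ\theta^n$ then satisfies $\xi_{n+1}=T^{(w_n)}(\xi_n)$. For cyclic sampling, stationary orbits are cycles. In general, they are the fixed points of the mapping
\[
\bT(\xi):=T^{(w_0)}(\xi)\circ\theta^{-1}\quad(\xi\in\mathcal H).
\]
Since $\theta$ preserves $\PP$, (A1) gives
\begin{equation}\label{avg}
\|\bT(\xi)-\bT(\eta)\|_2^2+\kappa\|D^{(w_0)}(\xi)-D^{(w_0)}(\eta)\|_2^2\le\|\xi-\eta\|_2^2 .
\end{equation}
In particular, $\bT$ is nonexpansive.

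\begin{prob}\label{prob}
Minimize $\bff(\xi):=\E[f^{(w_0)}(\xi)]$ subject to $\xi\in\Fix(\bT)$.
\end{prob}

On each set $\{\xi\in\mathcal H:\|\xi\|\le r\text{ a.s.}\}$, the function $\bff$ is convex and Lipschitz continuous, and hence weakly lower semicontinuous. Two groups of standard facts will be needed; see \cite{BC} for background.

\begin{prop}\label{prop:J}
Let $x,v\in H$ and $g\in\partial f^{(i)}(x)$. Write $J_\lambda:=J_\lambda^{(i)}$ and $J_0:=\Id$. For both algorithms, the following hold.
\begin{enumerate}
\item[\rm(i)] $J_\lambda$ is nonexpansive for all sufficiently small $\lambda$.
\item[\rm(ii)] $\|J_\lambda(x)-J_{\lambda'}(x)\|\le|\lambda-\lambda'|\,\|g\|$ for $\lambda,\lambda'\ge0$.
\item[\rm(iii)] $\|J_\lambda(x)-v\|^2\le\|x-v\|^2-2\lambda(f^{(i)}(x)-f^{(i)}(v))+2\lambda^2\|g\|^2$.
\end{enumerate}
\end{prop}

\begin{proof}
For a gradient step, (i) follows from the Baillon--Haddad theorem, (ii) is an identity, and (iii) follows by expanding the square. Proximity operators are nonexpansive. Let $p:=\mathrm{Prox}_{\lambda f^{(i)}}(x)$ with $\lambda>0$. From $x=J_\lambda(x+\lambda g)$ one obtains $\|x-p\|\le\lambda\|g\|$. Then $p=J_{\lambda'}(p+(\lambda'/\lambda)(x-p))$ yields (ii). Finally, $(x-p)/\lambda\in\partial f^{(i)}(p)$ gives
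\[
\|p-v\|^2\le\|x-v\|^2-2\lambda(f^{(i)}(p)-f^{(i)}(v)),
\]
and $f^{(i)}(p)\ge f^{(i)}(x)-\lambda\|g\|^2$ gives (iii).
\end{proof}

\begin{prop}\label{prop:N}
Let $T$ be a nonexpansive mapping on a Hilbert space.
\begin{enumerate}
\item[\rm(i)] {\rm\cite[Chapter 4]{BC}} $\Fix(T)$ is closed and convex. If $\|v_n-T(v_n)\|\to0$, then every weak sequential cluster point of $(v_n)$ lies in $\Fix(T)$.
\item[\rm(ii)] {\rm(Zarantonello's inequality)} For $t\in[0,1]$ and $m:=tx+(1-t)y$,
\[
\|T(m)-tT(x)-(1-t)T(y)\|^2\le t(1-t)\bigl(\|x-y\|^2-\|T(x)-T(y)\|^2\bigr).
\]
\end{enumerate}
\end{prop}

Part (ii) follows from nonexpansivity because its left side equals $t\|T(m)-T(x)\|^2+(1-t)\|T(m)-T(y)\|^2-t(1-t)\|T(x)-T(y)\|^2$.

\section{Ergodic sampling in Hilbert space}\label{sec:3}

\subsection{Assumptions for convergence analysis}

Two conditions on the step sizes are considered.
\begin{enumerate}
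\item[(C1)] $(\lambda_n)\subset(0,1]$ is nonincreasing, $\lambda_n\to0$, $\sum_n\lambda_n=\infty$, and $\lambda_{n+1}/\lambda_n\to1$. Moreover, $(\alpha_n)\subset[0,1]$ and $\alpha_n/\lambda_n\to0$.
\item[(C2)] $\alpha_n>0$, $\sum_n\alpha_n=\infty$, and $|\lambda_n-\lambda_{n-1}|+|\alpha_n-\alpha_{n-1}|=o(\alpha_n\lambda_n)$.
\end{enumerate}
Both follow from the step-size assumptions in \cite{Iiduka}. They also hold for
\begin{equation}\label{power}
\lambda_n:=(n+1)^{-a},\qquad\alpha_n:=(n+1)^{-b},\qquad0<a<b<1 .
\end{equation}

\begin{assum}\label{bdd}
There is a constant $R\ge\|x_0\|$ such that $\|y_n\|\le R$ almost surely for all $n$.
\end{assum}

This implies $\|x_n\|\le R$. The safeguard proposed and used in \cite{Iiduka} replaces a firmly nonexpansive $T^{(i)}$ by $P_CT^{(i)}$ with $C$ bounded. It preserves (A1) and makes Assumption \ref{bdd} automatic. Nothing is assumed about $X$.

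\subsection{Existence and structure of solutions}

The first theorem reduces Problem \ref{prob} to a convex problem in $H$ and shows that it is solvable.

\begin{thm}\label{thm:1}
Suppose that {\rm(C1)} and Assumption \ref{bdd} hold.
\begin{enumerate}
\item[\rm(i)] There are a unique $e\in\mathcal H$ with $\E[e]=0$ and a unique nonempty closed convex set $Z\subset H$ such that $\Fix(\bT)=\{z+e:z\in Z\}$. The variable $e$ is a measurable function of $(w_k)_{k<0}$, and $\|e\|\le2R$ almost surely.
\item[\rm(ii)] The convex function $F(z):=\E[f^{(w_0)}(z+e)]$ attains its minimum $F^\star$ over $Z$.
\item[\rm(iii)] $X\ne\emptyset$ if and only if $e\circ\theta=e$. In that case, $e=0$, $Z=X$, and $F=f$.
\item[\rm(iv)] If the samples are independent, then $F^\star$ is the minimum of $\int f\,d\mu$ over all probability measures $\mu$ of bounded support with $\mu=\sum_i\pi_i\,\mu\circ(T^{(i)})^{-1}$. It is attained by the law of $z+e$ whenever $z$ minimizes $F$ over $Z$.
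\end{enumerate}
\end{thm}

The proof uses a one-step estimate in which the comparison point is allowed to move.

\begin{lem}\label{lem:1}
Suppose that {\rm(C1)} and Assumption \ref{bdd} hold, and let $B\subset H$ be bounded. Almost surely, for all $n$ and all $v\in B$,
\begin{align}
\|x_{n+1}-T^{(w_n)}(x_n)\|&\le M\lambda_n,\label{close}\\
\|x_{n+1}-T^{(w_n)}(v)\|^2&\le\|x_n-v\|^2-\frac\kappa2\|D^{(w_n)}(x_n)-D^{(w_n)}(v)\|^2\notag\\
&\quad-2\lambda_n\bigl(f^{(w_n)}(x_n)-f^{(w_n)}(v)\bigr)+M(\lambda_n^2+\alpha_n).\label{onestep}
\end{align}
\end{lem}

\begin{proof}
Omit the index $w_n$ and put $p:=J_{\lambda_n}(x_n)$. Subgradients are bounded on bounded sets by (A2), so $\|p-x_n\|\le M\lambda_n$ by Proposition \ref{prop:J}(ii). Together with $\|x_{n+1}-y_n\|\le2R\alpha_n$, this proves \eqref{close}. Convexity of $\|\cdot\|^2$ and (A1) give
\[
\|x_{n+1}-T(v)\|^2\le\alpha_n\|x_0-T(v)\|^2+\|p-v\|^2-\kappa\|D(p)-D(v)\|^2 .
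\]
As $D$ is $2$-Lipschitz, $\|D(p)-D(v)\|^2\ge\frac12\|D(x_n)-D(v)\|^2-M\lambda_n^2$. Proposition \ref{prop:J}(iii) now gives \eqref{onestep}.
\end{proof}

Define $\hat x_n:=x_n\circ\theta^{-n}$ and $\bJ_\lambda(\xi):=J_\lambda^{(w_0)}(\xi)$. Then $\hat x_n$ is a function of $w_{-n},\dots,w_{-1}$, and \eqref{alg} becomes the deterministic recursion
\begin{equation}\label{lift}
\hat x_{n+1}=\alpha_nx_0+(1-\alpha_n)\bT(\bJ_{\lambda_n}(\hat x_n))\quad\text{in }\mathcal H .
\end{equation}
By \eqref{close}, $\|\hat x_{n+1}-\bT(\hat x_n)\|_2\le M\lambda_n$.

\begin{proof}[Proof of Theorem \ref{thm:1}]
(i) A fixed point is obtained by the averaging argument familiar from Baillon's nonlinear ergodic theorem \cite{Baillon}. Let $\mathcal K$ be the set of $\sigma(w_k:k<0)$-measurable $\xi\in\mathcal H$ with $\|\xi\|\le R$ almost surely. It is bounded, closed, and convex, and it contains every $\hat x_n$. Put
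\[
\Lambda_N:=\sum_{n<N}\lambda_n,\qquad\zeta_N:=\frac1{\Lambda_N}\sum_{n<N}\lambda_n\hat x_n,
\]
and let $\zeta\in\mathcal K$ be the weak limit of a subsequence of $(\zeta_N)$. The numbers $a_n:=\|\hat x_n-\bT(\zeta)\|_2^2$ satisfy
\[
a_{n+1}\le\|\hat x_n-\zeta\|_2^2+o(1)
=a_n-\|\zeta-\bT(\zeta)\|_2^2-2\langle\hat x_n-\zeta,\zeta-\bT(\zeta)\rangle_2+o(1).
\]
Since $(\lambda_n)$ is nonincreasing, $\sum_{n<N}\lambda_n(a_n-a_{n+1})\le\lambda_0a_0$. Taking weighted averages therefore gives
\[
\|\zeta-\bT(\zeta)\|_2^2\le\frac{\lambda_0a_0}{\Lambda_N}-2\langle\zeta_N-\zeta,\zeta-\bT(\zeta)\rangle_2+o(1).
\]
The right side tends to $0$ along the subsequence, so $\zeta\in\Fix(\bT)$.

Every $\xi\in\Fix(\bT)$ satisfies $D^{(w_0)}(\xi)=\xi-\xi\circ\theta$. Hence \eqref{avg} gives $(\xi-\zeta)\circ\theta=\xi-\zeta$, and ergodicity shows that $\xi-\zeta$ is constant. Thus $e:=\zeta-\E[\zeta]$ and $Z:=\{z\in H:z+e\in\Fix(\bT)\}$ have the stated properties, by Proposition \ref{prop:N}(i). They are unique because $e=\xi-\E[\xi]$ for every $\xi\in\Fix(\bT)$.

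(ii) Let $(v_n)$ be a uniformly bounded random sequence with $v_{n+1}=T^{(w_n)}(v_n)$, and suppose that $c:=\E[f^{(w_n)}(v_n)]$ does not depend on $n$. Put $v=v_n$ in \eqref{onestep}, take expectations, and sum. Since $\E[f^{(w_n)}(x_n)]=\bff(\hat x_n)$ and $\bff$ is convex,
\[
2(\bff(\zeta_N)-c)\le\frac{M}{\Lambda_N}\Bigl(1+\sum_{n<N}(\lambda_n^2+\alpha_n)\Bigr)\to0 .
\]
Hence $\bff(\zeta)\le c$. The choice $v_n:=z+e\circ\theta^n$ gives $F(\E[\zeta])\le F(z)$ for every $z\in Z$.

(iii) A point of $X$ is a constant stationary orbit, so $X\ne\emptyset$ implies $e=0$. Conversely, $e\circ\theta=e$ implies $e=0$ by ergodicity. Then $F=f$, and $X=Z\ne\emptyset$ because every $\pi_i$ is positive.

(iv) Since $e$ is independent of $w_0$, the law $\mu_z$ of $z+e$ is invariant for $z\in Z$, and $\int f\,d\mu_z=F(z)$. Given any invariant $\mu$ of bounded support, take $v_0$ with law $\mu$, independent of the samples, on a product space. The argument in (ii) applies with $c=\int f\,d\mu$ and gives $F^\star\le\int f\,d\mu$.
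\end{proof}

From now on, $Z^\star$ denotes the set of minimizers of $F$ over $Z$, and
\[
e_n:=e\circ\theta^n,\qquad u_n:=x_n-e_n,\qquad\rho_n:=\|D^{(w_n)}(x_n)-(e_n-e_{n+1})\|^2 .
\]
Then $\|u_n\|\le3R$. By separability and continuity, almost surely $T^{(w_n)}(z+e_n)=z+e_{n+1}$ for all $n$ and all $z\in Z$ simultaneously. Thus \eqref{onestep} gives, for all $z$ in any fixed bounded subset of $Z$,
\begin{equation}\label{fejer}
\begin{split}
\|u_{n+1}-z\|^2&\le\|u_n-z\|^2-\frac\kappa2\rho_n\\
&\quad-2\lambda_n\bigl(f^{(w_n)}(u_n+e_n)-f^{(w_n)}(z+e_n)\bigr)+M(\lambda_n^2+\alpha_n).
\end{split}
\end{equation}

\subsection{Convergence analysis}

\begin{thm}\label{thm:2}
Suppose that {\rm(C1)}, {\rm(C2)}, and Assumption \ref{bdd} hold. For either algorithm and every weakly open set $O\supset Z^\star$,
\[
\lim_{n\to\infty}\PP(x_n-e_n\in O)=1 .
\]
If at least one $f^{(j)}$ is strongly convex, then $Z^\star=\{z^\star\}$ and $\E[\|x_n-e_n-z^\star\|^2]\to0$.
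\end{thm}

Two lemmas precede the proof. Both are stated under the hypotheses of the theorem. Put $\hat u_n:=\hat x_n-e$, which has the same law as $u_n$. The first lemma applies to \eqref{lift} the difference estimate of \cite[Lemma 3.1]{Iiduka}. That estimate needs a bounded waiting time for an index to recur. No such condition arises here, because every step of \eqref{lift} uses the same mapping $\bT$.

\begin{lem}\label{lem:2}
One has $\limsup_n\bff(\hat x_n)\le F^\star$, $\|\bT(\hat x_n)-\hat x_n\|_2\to0$, and $\|\hat u_n-\hat u_n\circ\theta\|_2\to0$.
\end{lem}

\begin{proof}
Let $\delta_n:=\|\hat x_{n+1}-\hat x_n\|_2$. Subtract two consecutive instances of \eqref{lift} and use Proposition \ref{prop:J}(i) and (ii). For large $n$, this gives
\begin{equation}\label{delta}
\delta_n\le(1-\alpha_n)\delta_{n-1}+M\bigl(|\lambda_n-\lambda_{n-1}|+|\alpha_n-\alpha_{n-1}|\bigr).
\end{equation}
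By (C2), $\lambda_{n-1}/\lambda_n=1+o(\alpha_n)$. Hence $t_n:=\delta_n/\lambda_n$ satisfies $t_n\le(1-\alpha_n/2)t_{n-1}+o(\alpha_n)$. For each $\epsilon>0$, it follows that $(t_n-\epsilon)_+\le(1-\alpha_n/2)(t_{n-1}-\epsilon)_+$ eventually. Since $\sum_n\alpha_n=\infty$, one obtains $\delta_n=o(\lambda_n)$. In particular, $\|\bT(\hat x_n)-\hat x_n\|_2\le\delta_n+M\lambda_n\to0$.

Fix $z\in Z^\star$ and take expectations in \eqref{fejer}. Since $\|\hat u_n-z\|_2^2-\|\hat u_{n+1}-z\|_2^2\le M\delta_n$,
\begin{equation}\label{gap}
\frac\kappa2\E[\rho_n]+2\lambda_n(\bff(\hat x_n)-F^\star)\le M(\delta_n+\lambda_n^2+\alpha_n)=o(\lambda_n).
\end{equation}
This proves the first assertion. As $\bff(\hat x_n)$ is bounded, it also gives $\E[\rho_n]\le M\lambda_n$. Finally,
\[
\hat u_n-\hat u_n\circ\theta=\bigl[D^{(w_0)}(\hat x_n)-(e_0-e_1)\bigr]+\bigl[\bT(\hat x_n)-\hat x_n\bigr]\circ\theta,
\]
and the first bracket has squared norm $\E[\rho_n]$ in $\mathcal H$.
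\end{proof}

Lemma \ref{lem:2} places the weak cluster points of $(\hat x_n)$ in $Z^\star+e$. This locates the mean of $u_n$, but it does not show that the law of $u_n$ concentrates. The next lemma allows the mean to be taken over selected parts of the probability space.

\begin{lem}\label{lem:3}
Let $z\in Z^\star$, let $\phi\colon H\to[0,1]$ be Lipschitz continuous, and put
\[
\eta_n:=z+e+\phi(\hat u_n)(\hat u_n-z).
\]
Then $\bff(\eta_n)\to F^\star$, and every weak sequential cluster point of $(\eta_n)$ lies in $Z^\star+e$.
\end{lem}

\begin{proof}
Write $\xi:=z+e$ and $\phi_n:=\phi(\hat u_n)$, so that $\eta_n=\phi_n\hat x_n+(1-\phi_n)\xi$. Applying Proposition \ref{prop:N}(ii) at each $\omega$ gives
\[
\bigl\|T^{(w_0)}(\eta_n)-\phi_nT^{(w_0)}(\hat x_n)-(1-\phi_n)(\xi\circ\theta)\bigr\|_2^2
\le\|\hat x_n-\xi\|_2^2-\|\bT(\hat x_n)-\xi\|_2^2\to0 .
\]
All variables on the left are uniformly bounded. By Lemma \ref{lem:2}, one may replace $T^{(w_0)}(\hat x_n)$ by $\hat x_n\circ\theta$ and $\phi_n$ by $\phi_n\circ\theta$ with errors tending to $0$ in $\mathcal H$. Therefore $\|\bT(\eta_n)-\eta_n\|_2\to0$. Proposition \ref{prop:N}(i) places the weak cluster points of $(\eta_n)$ in $Z+e$, so $\liminf_n\bff(\eta_n)\ge F^\star$.

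The same holds for the sequence $(\eta_n')$ defined with $1-\phi$ in place of $\phi$. Convexity of each $f^{(i)}$ gives
\[
\bff(\eta_n)+\bff(\eta_n')\le\bff(\hat x_n)+F^\star\le2F^\star+o(1).
\]
Hence $\bff(\eta_n)\to F^\star$. The cluster points are optimal by weak lower semicontinuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Let $\epsilon>0$, and let $h\in H$ satisfy $\sigma(h):=\sup_{z\in Z^\star}\langle h,z\rangle<\infty$. Apply Lemma \ref{lem:3} with $\phi(u):=\min\{1,(\langle h,u\rangle-\sigma(h))_+/\epsilon\}$. For every $z\in Z^\star$,
\[
\sigma(h)\ge\limsup_{n\to\infty}\langle h,\E[\eta_n]\rangle
\ge\langle h,z\rangle+\epsilon\limsup_{n\to\infty}\PP\bigl(\langle h,u_n\rangle>\sigma(h)+\epsilon\bigr).
\]
Taking the supremum over $z$ shows that these probabilities tend to $0$. Since $Z^\star$ is closed and convex, the open half-spaces $\{u:\langle h,u\rangle>\sigma(h)+\epsilon\}$ cover the weakly compact set $\{u:\|u\|\le3R\}\setminus O$. Passing to a finite subcover proves the first assertion.

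Now let $f^{(j)}$ be strongly convex with modulus $\nu$. Fix $z\in Z^\star$ and put $g_n:=\|\hat u_n-z\|^2$. For $\phi\equiv1/2$,
\[
\frac\nu8\E[1_{\{w_0=j\}}g_n]\le\frac12\bff(\hat x_n)+\frac12F^\star-\bff(\eta_n),
\]
so the left side tends to $0$. The $g_n$ are uniformly bounded, and $g_n-g_n\circ\theta\to0$ in $L^2(\Omega)$ by Lemma \ref{lem:2}. Every weak cluster point of $(g_n)$ is therefore invariant under $\theta$, and hence is a constant $c$. It satisfies $c\pi_j=0$. Thus $\E[g_n]\to0$, which also shows that $z$ is unique.
\end{proof}

\subsection{Convergence rate analysis}

\begin{prop}\label{prop:rate}
Under Assumption \ref{bdd}, both algorithms with the step sizes \eqref{power} satisfy, for $n\ge1$,
\begin{gather*}
\E[f^{(w_n)}(x_n)]\le F^\star+Mn^{-\min\{a,\,b-a,\,1-b\}},\\
\E\bigl[\|x_n-T^{(w_n)}(x_n)-(e_n-e_{n+1})\|^2\bigr]\le Mn^{-a}.
\end{gather*}
\end{prop}

For $(a,b)=(1/3,2/3)$, both error terms are $O(n^{-1/3})$, however slowly the samples mix. The first bound is one-sided because $u_n$ need not lie in $Z$. The second shows that the mean squared residual $\E[\|x_n-T^{(w_n)}(x_n)\|^2]$ converges to $\E[\|e_0-e_1\|^2]$. By Theorem \ref{thm:1}(iii), this limit is positive exactly when $X=\emptyset$.

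\begin{proof}
For large $n$, \eqref{delta} gives $\delta_n\le(1-\alpha_n)\delta_{n-1}+Mn^{-a-1}$. Put $r:=1+a-b$. Since $b<1$, one has $(1-\alpha_n)(n-1)^{-r}\le n^{-r}-\frac12n^{-a-1}$ for large $n$. Induction yields $\delta_n=O(n^{-r})$, so $\delta_n/\lambda_n=O(n^{b-1})$. Both bounds follow from \eqref{gap}.
\end{proof}

\section{Markovian sampling in Euclidean space}\label{sec:4}

\subsection{Assumptions for convergence analysis}

\begin{assum}\label{markov}
The space $H$ is finite-dimensional. Moreover, $w_n=\iota(s_n)$, where $(s_n)_{n\in\mathbb Z}$ is a stationary irreducible Markov chain on a finite set $\Sigma$, $\theta$ is its shift, and $\iota\colon\Sigma\to\mathcal I$ is onto.
\end{assum}

The chain may be periodic. Independent sampling and a fixed cyclic order are included. So is random reshuffling, for which the state is the current permutation together with the position in it. Starting from a prescribed state amounts to conditioning on an event of positive probability, which preserves almost sure conclusions.

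Condition (C2) is now replaced by
\begin{enumerate}
\item[(C3)] $\lambda_n\log n\to0$.
\end{enumerate}
This is a classical condition for stochastic approximation with bounded noise \cite{Benaim}, and \eqref{power} satisfies it. The choice $\alpha_n\equiv0$ is now allowed.

\subsection{Convergence analysis}

\begin{thm}\label{thm:3}
Suppose that {\rm(C1)}, {\rm(C3)}, and Assumptions \ref{bdd} and \ref{markov} hold. For either algorithm, almost surely
\[
\lim_{n\to\infty}\dist(x_n-e_n,Z^\star)=0\quad\text{and}\quad
\lim_{N\to\infty}\dist\Bigl(\frac1N\sum_{n<N}x_n,\,Z^\star\Bigr)=0 .
\]
\end{thm}

No mixing rate is assumed for $(e_n)$. The first step of the proof obtains uniform averaging from nonexpansivity instead. Let $\mathcal G_n:=\sigma(s_k:k\le n)$. By Theorem \ref{thm:1}(i), $e_n$ and $u_n$ are $\mathcal G_n$-measurable. Fix $z^\star\in Z^\star$ and put $\Psi_i(y):=T^{(i)}(z^\star+y)-z^\star$. These mappings are nonexpansive, and $e_{n+1}=\Psi_{w_n}(e_n)$. The next two lemmas are stated under the hypotheses of Theorem \ref{thm:3}.

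\begin{lem}\label{lem:4}
Let $Q$ be a compact subset of a Euclidean space, and let $g\colon\mathcal I\times H\times Q\to\mathbb R$ be Lipschitz continuous on bounded sets. Put $\bar g(\chi):=\E[g(w_0,e_0,\chi)]$. For each $c>0$, there is $L\ge1$ such that, for every $n$ and every $\mathcal G_n$-measurable $Q$-valued $\chi_n$, almost surely
\[
\Bigl|\E\Bigl[\frac1L\sum_{k=n}^{n+L-1}g(w_k,e_k,\chi_n)\Bigm|\mathcal G_n\Bigr]-\bar g(\chi_n)\Bigr|\le c .
\]
\end{lem}

\begin{proof}
Let $S$ be the support of the law of $(s_0,e_0)$, which is compact. For $(s,y)\in S$, put
\[
h_L(s,y,\chi):=\E\Bigl[\frac1L\sum_{k=0}^{L-1}g\bigl(w_k,\Psi_{w_{k-1}}\cdots\Psi_{w_0}(y),\chi\bigr)\Bigm|s_0=s\Bigr].
\]
By the Markov property, the conditional expectation in the statement is $h_L(s_n,e_n,\chi_n)$. The point $\Psi_{w_{k-1}}\cdots\Psi_{w_0}(y)$ depends nonexpansively on $y$. It lies within $4R$ of $e_k$, so its norm is at most $6R$. Hence the functions $h_L$ are Lipschitz continuous in $(y,\chi)$ with a constant independent of $L$.

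For fixed $\chi$, Birkhoff's theorem and conditional dominated convergence give $h_L(s_0,e_0,\chi)\to\bar g(\chi)$ almost surely. Thus $h_L(\cdot,\cdot,\chi)\to\bar g(\chi)$ on a dense subset of $S$, and by equicontinuity on all of $S$. Equicontinuity and compactness make the convergence uniform on $S\times Q$.
\end{proof}

The term $\rho_n$ in \eqref{fejer} carries no factor $\lambda_n$. It can therefore supply an arbitrarily large penalty for leaving $Z$ and also control the movement of $u_n$ within a block. Put $V_n:=\dist(u_n,Z^\star)^2$.

\begin{lem}\label{lem:5}
For each $\delta>0$, there are $L\ge1$, constants $c,B>0$, and $\mathcal G_{n+L}$-measurable variables $Y_n$ with $|Y_n|\le B$ such that, for all sufficiently large $n$, almost surely
\[
V_{n+L}\le V_n-2L\lambda_n(Y_n-c),\qquad\E[Y_n\mid\mathcal G_n]\ge3c\ \text{ on }\{V_n\ge\delta\}.
\]
\end{lem}

\begin{proof}
Define
\[
\rho(i,y,u):=\|D^{(i)}(u+y)-D^{(i)}(z^\star+y)\|^2,\qquad\Phi(u):=\E[\rho(w_0,e_0,u)].
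\]
Then $\rho_k=\rho(w_k,e_k,u_k)$ and $\Phi(u)=\|\bT(u+e)-(u+e)\|_2^2$. Thus $\Phi$ is continuous and vanishes exactly on $Z$. Let $U:=\{u:\|u\|\le3R\}$. The open sets $\{F+K\Phi>F^\star\}$ increase with $K$ and cover the compact set $U_\delta:=\{u\in U:\dist(u,Z^\star)^2\ge\delta\}$. Hence there are $K,c>0$ such that
\[
F+K\Phi\ge F^\star+4c\quad\text{on }U_\delta .
\]
Take $L$ from Lemma \ref{lem:4} for this $c$, for $Q:=U\times P_{Z^\star}(U)$, and for
\[
g(i,y,u,z):=f^{(i)}(u+y)-f^{(i)}(z+y)+K\rho(i,y,u).
\]
Here $\bar g(u,z)=F(u)-F^\star+K\Phi(u)$. Put
\[
z_n:=P_{Z^\star}(u_n),\qquad Y_n:=\frac1L\sum_{k=n}^{n+L-1}g(w_k,e_k,u_n,z_n).
\]
These variables are uniformly bounded, and $\E[Y_n\mid\mathcal G_n]\ge3c$ on $\{V_n\ge\delta\}$.

In what follows, sums run over $n\le k<n+L$, and all error terms are deterministic. For large $n$, one has $2K\lambda_n\le\kappa/4$. Summing \eqref{fejer} with $z=z_n$ then gives
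\begin{equation}\label{block}
V_{n+L}\le V_n-\frac\kappa4\sum_k\rho_k-2\sum_k\lambda_kg(w_k,e_k,u_k,z_n)+o(\lambda_n).
\end{equation}
By \eqref{close}, $\|u_{k+1}-u_k\|\le\sqrt{\rho_k}+M\lambda_k$. Replacing $u_k$ by $u_n$ in the last sum of \eqref{block} therefore costs at most
\[
M\lambda_n\sum_k\sqrt{\rho_k}+M\lambda_n^2\le\frac\kappa4\sum_k\rho_k+O(\lambda_n^2).
\]
Replacing $\lambda_k$ by $\lambda_n$ costs $o(\lambda_n)$ by (C1). Hence $V_{n+L}\le V_n-2L\lambda_nY_n+o(\lambda_n)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Fix $\delta>0$. With the notation of Lemma \ref{lem:5}, put
\[
W_j:=V_{jL},\qquad\tau_j:=2L\lambda_{jL},\qquad\Delta_j:=\E[Y_{jL}\mid\mathcal G_{jL}]-Y_{jL}.
\]
The sequence $(\tau_j)$ is nonincreasing, $\sum_j\tau_j=\infty$, and $\tau_j\log j\to0$. For large $j$,
\begin{equation}\label{drift}
W_{j+1}\le W_j+(B+c)\tau_j,\qquad W_{j+1}\le W_j+\tau_j(\Delta_j-2c)\ \text{ if }W_j\ge\delta .
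\end{equation}
Hoeffding's lemma gives $\E[\exp(t\Delta_k)\mid\mathcal G_{kL}]\le\exp(t^2B^2/2)$. With $t_j:=2c/(B^2\tau_j)$, the sequence $\exp(t_j\sum_{k=j}^{l-1}\tau_k(\Delta_k-c))$, $l\ge j$, is thus a nonnegative supermartingale. Its maximal inequality yields
\[
\PP\Bigl(\sup_{l>j}\sum_{k=j}^{l-1}\tau_k(\Delta_k-c)>\delta\Bigr)\le\exp\Bigl(-\frac{2c\delta}{B^2\tau_j}\Bigr).
\]
The right side is summable in $j$. By the Borel--Cantelli lemma and \eqref{drift}, almost surely, for all large $j$ and all $l>j$,
\[
W_j,\dots,W_{l-1}\ge\delta\quad\Longrightarrow\quad W_l\le W_j+\delta-c\sum_{k=j}^{l-1}\tau_k .
\]
Since $\sum_k\tau_k=\infty$, it follows that $W_j<\delta$ infinitely often. By \eqref{drift}, each later excursion above $\delta$ starts at a value at most $\delta+o(1)$. It then stays below $2\delta+o(1)$, so $\limsup_jW_j\le2\delta$.

Inequality \eqref{fejer} gives $V_{n+1}\le V_n+M\lambda_n$, and hence $\limsup_nV_n\le2\delta$. Letting $\delta\to0$ along a sequence proves the first assertion. The second follows from convexity of $\dist(\cdot,Z^\star)$, because $N^{-1}\sum_{n<N}e_n\to0$ by Birkhoff's theorem.
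\end{proof}

\begin{rem}
Theorems \ref{thm:1} and \ref{thm:3} use only Proposition \ref{prop:J}(iii) and the bound $\|J_\lambda(x)-x\|\le\lambda\|g\|$. They therefore also hold for subgradient steps with any fixed selection of subgradients. With $\alpha_n\equiv0$, this covers the basic random projection iteration of \cite{Nedic,WB}, under Assumption \ref{bdd}, on finitely many sets with empty intersection.
\end{rem}

\subsection{Convergence rate analysis}

For consistent linear constraints sampled independently, Hoffman's bound makes each projection step contract the expected distance to $X$ by a fixed factor \cite{LL}. With \eqref{close} and \eqref{power}, this gives $\E[\dist(x_n,X)]=O(\lambda_n)$. Inconsistent linear constraints behave differently. On $H=\mathbb R^2$, take the firmly nonexpansive mappings
\begin{equation}\label{three}
T^{(1)}(p,q):=(p/2,q),\qquad T^{(2)}(p,q):=(1,q),\qquad T^{(3)}:=P_{\{(p,q):\,q\le p\}},
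\end{equation}
which represent the constraints $p=0$, $p=1$, and $q\le p$. Let $f^{(i)}(p,q):=\frac12(1-q)^2$ for all $i$, and let $x_0:=(1,0)$.

\begin{prop}\label{prop:slow}
Let the mappings \eqref{three} be sampled independently, use the step sizes \eqref{power}, and put $\gamma:=\log_2(1+\pi_2/\pi_1)$. Then the second coordinate of $e$ vanishes, and there is $\bar p\in(0,1)$ such that
\[
Z=\{\bar p\}\times(-\infty,0],\qquad Z^\star=\{(\bar p,0)\}.
\]
For either algorithm, the iterates $x_n=(p_n,q_n)$ satisfy $q_n\ge0$ and
\[
c_1\lambda_n^{1/(1+\gamma)}\le\E[q_n]\le c_2\lambda_n^{1/(1+\gamma)}
\]
for some $c_1,c_2>0$ and all large $n$.
\end{prop}

Here $q_n$ is the violation of the inequality defining $Z$. Every exponent in $(0,1)$ occurs for suitable sampling probabilities. The set $Z$ also differs from every least squares relaxation: a positively weighted sum of squared distances to the three constraint sets is minimized on $\{p'\}\times(-\infty,p']$ for some $p'>0$.

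\begin{proof}
Both algorithms have $J_\lambda(p,q)=(p,q+\lambda'(1-q))$ with $\lambda/2\le\lambda'\le\lambda$. Every operation in \eqref{alg} preserves $[0,1]^2$, so Assumption \ref{bdd} holds.

Let $N_n$ count the samples equal to $1$ that precede time $n$ and follow the last sample equal to $2$ before time $n$. Put $\beta_n:=2^{-N_n}$. Then $\PP(N_n\ge\ell)=2^{-\gamma\ell}$, and hence
\[
0<\PP(\beta_n\le r)\le r^\gamma\quad(0<r\le1).
\]
Since $\beta_0$ is independent of $w_0$, the pair $(\beta_0,q)$ with constant $q$ is a stationary orbit exactly when $q\le0$. All stationary orbits are translates of these, and $T^{(2)}$ excludes a translation in the first coordinate. This identifies $e$, $Z$, and $Z^\star$, with $\bar p=\E[\beta_0]$.

\emph{Lower bound.} Neither $T^{(3)}$ nor the anchoring step decreases the first coordinate. Induction therefore gives $p_k\ge\beta_k$ for all $k\ge0$. Put $r:=\frac16\lambda_n^{1/(1+\gamma)}$ and $m:=\lceil2r/\lambda_n\rceil$. For large $n$, one has $m\le3r/\lambda_n\le n/2$. The event that $\beta_k>r$ for all $n-m\le k<n$ has probability at least $1-mr^\gamma\ge1/2$. On this event, for these $k$ and large $n$,
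\[
q_{k+1}\ge\min\Bigl\{q_k+\frac{\lambda_k}2(1-q_k),\,r\Bigr\}-\alpha_k\ge\min\Bigl\{q_k+\frac{\lambda_n}4,\,\frac r2\Bigr\}.
\]
Hence $q_n\ge r/2$ on this event, and $\E[q_n]\ge r/4$.

\emph{Upper bound.} Now put $r:=\lambda_n^{1/(1+\gamma)}$ and $\ell:=\lceil\log_2(1/r)\rceil$. Call a segment $w_j,\dots,w_k$ \emph{deep} if it contains no $2$, contains exactly $\ell$ ones, and ends in $3$. The mapping $T^{(3)}$ transfers a nonnegative amount from the second coordinate to the first. Let $\Pi$ be the total amount transferred during a deep segment, and write $y_k=(p^+,q^+)$. Then
\[
p^+\le2^{-\ell}+\Pi+\sum_{t=j}^k\alpha_t,\qquad
q^+\le q_j-\Pi+\sum_{t=j}^k\lambda_t,\qquad q_{k+1}\le q^+\le p^+ .
\]
Adding the first two inequalities gives
\begin{equation}\label{halve}
2q_{k+1}\le q_j+r+\sum_{t=j}^k(\alpha_t+\lambda_t).
\end{equation}

There are constants $A,c_0>0$ such that any block of $m:=\lceil Ar^{-\gamma}\rceil$ samples contains a deep segment with probability at least $c_0$. To see this, start at the beginning of the block and cut the sample sequence after each $2$. The pieces are independent and have mean length $1/\pi_2$. Each begins with a deep segment with probability at least $\pi_32^{-\gamma\ell}\ge\pi_3(r/2)^\gamma$. Thus one of the first $\lceil r^{-\gamma}\rceil$ pieces does so with probability at least $2c_0:=1-\exp(-\pi_32^{-\gamma})$. By Markov's inequality, their total length exceeds $m$ with probability at most $2/(\pi_2A)$, which is at most $c_0$ for large $A$.

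Over a block of length $m$ in $[n/2,n]$, the sum of $\alpha_t+\lambda_t$ is at most $4m\lambda_n\le Mr$. Moreover, $q_{t+1}\le q_t+\lambda_t$ always, and the samples in a block are independent of the iterate at its beginning. Hence \eqref{halve} gives
\[
\E[q_{k+m}]\le(1-c_0/2)\E[q_k]+Mr\quad(n/2\le k\le n-m).
\]
Iteration yields $\E[q_n]\le(1-c_0/2)^{\lfloor n/(2m)\rfloor}+Mr$. The first term is $o(r)$ because $m=O(n^a)$ and $a<1$.
\end{proof}

\section{Concrete constraints}\label{sec:5}

Throughout this section, the hypotheses of Theorem \ref{thm:1} are assumed. Call a mapping $T$ \emph{rigid} if $x\ne y$ and $T(x)-T(y)=x-y$ imply $T(x)=x$.

\begin{prop}\label{prop:shape}
\begin{enumerate}
\item[\rm(i)] Let $T^{(i)}=P_{C_i}$, and let $\Gamma_i(v)$ be the set of maximizers of $\langle v,\cdot\rangle$ over $C_i$. Then
\[
Z=\{z\in H:z+e_1\in\Gamma_{w_0}(e_0-e_1)\text{ almost surely}\}.
\]
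If every $C_i$ is a polyhedron, then so is $Z$.
\item[\rm(ii)] If every $T^{(i)}$ is rigid and $X=\emptyset$, then $Z$ is a single point. In that case, any two runs $(x_n)$ and $(x_n')$ that use the same mappings and samples and satisfy the hypotheses of Theorem \ref{thm:3} obey $\|x_n-x_n'\|\to0$ almost surely, whatever their objective functions.
\end{enumerate}
\end{prop}

\begin{proof}
(i) The identity $P_{C_i}(z+e_0)=z+e_1$ means that $z+e_1\in C_i$ and that $e_0-e_1$ is normal to $C_i$ at this point. This is the stated formula. For polyhedra, $\Gamma_{w_0}(e_0-e_1)$ ranges over finitely many faces, each defined by finitely many inequalities $\langle h,\cdot\rangle\le t$. For a face that occurs with positive probability, each such inequality imposes $\langle h,z\rangle\le t-\operatorname{ess\,sup}\langle h,e_1\rangle$, with the essential supremum taken over the event that this face occurs.

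(ii) If $z\ne z'$ lie in $Z$, then $T^{(w_0)}(z+e_0)-T^{(w_0)}(z'+e_0)=z-z'$. Rigidity gives $e_1=e_0$, so $X\ne\emptyset$ by Theorem \ref{thm:1}(iii). The last assertion follows from Theorem \ref{thm:3}, since $e$ and $Z$ are determined by $\bT$.
\end{proof}

The projection onto a ball, or onto any strictly convex set $C$, is rigid. Indeed, if $x-P_C(x)=y-P_C(y)\ne0$, then $P_C(x)$ and $P_C(y)$ maximize the same nonzero linear function over $C$. They coincide, and so $x=y$.

Rigidity of averaged mappings is preserved by convex combinations and compositions. If a convex combination preserves the difference $x-y$, then strict convexity of the norm forces each term to preserve it. If $T_2T_1$ preserves $x-y\ne0$, then (A1) forces $T_1$ to preserve it. Hence $T_1$ fixes $x$ and $y$, and rigidity of $T_2$ applies.

The test mappings of \cite[Section 5]{Iiduka},
\[
T^{(i)}=\frac12\Bigl[\Id+P_C\Bigl(\frac1K\sum_{k=1}^KP_{C_k^{(i)}}\Bigr)\Bigr]\quad\text{with balls }C\text{ and }C_k^{(i)},
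\]
are therefore rigid, with or without the safeguarding projection onto $C$. On every such instance with $X=\emptyset$, the limiting behavior of both safeguarded algorithms is independent of the objective.

Even when $Z$ is the least squares set, the replacement of $f$ by $F$ can change the solution. Let $T^{(1)}(p,q):=(0,q)$ and $T^{(2)}(p,q):=(1,q)$ be sampled independently with $\pi_2\in(1/2,1)$, and let $f^{(i)}(p,q):=|q-p|$. Algorithm 2 preserves $[0,1]^2$, so it is bounded when started there. The stationary orbits are $(1_{\{w_{-1}=2\}},q)$ with $q\in\mathbb R$. Thus $Z=\{\pi_2\}\times\mathbb R$, which is the least squares set for the weights $\pi_1,\pi_2$. On this line, $f$ is minimized at $q=\pi_2$. However,
\[
F(\pi_2,q)=\pi_1|q|+\pi_2|q-1|
\]
is minimized at $q=1$. With the step sizes \eqref{power}, Theorem \ref{thm:3} gives $q_n\to1$ almost surely.

\section{Conclusion}\label{sec:6}

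Iiduka's two algorithms were shown to solve a convex problem whether or not their fixed point constraints are consistent. They minimize the expected objective over the stationary orbits of the sampled mappings, and these orbits form a closed convex family of translates of one process. Convergence was proved in probability in Hilbert space and almost surely in Euclidean space. Examples showed that inconsistency can remove the influence of the objective, move the solution away from the least squares solution, and make the exponent of convergence depend on the sampling probabilities. Almost sure convergence in infinite dimensions is not claimed, and sampling rules that depend on the current iterate, such as the most-distant-set rule in \cite{Iiduka}, are not covered.

\end{document}
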